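\documentclass[sigconf,nonacm]{acmart}
\setcopyright{none}
\setcitestyle{numbers,sort&compress}
\usepackage{amsmath}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem*{restatedTheorem}{Theorem}
\newtheorem*{restatedProposition}{Proposition}

\newcommand{\target}{d^\ast}
\newcommand{\step}[1]{\paragraph{\textbf{#1}}}

\begin{document}

\title{Short Proofs for Elastic Restaking Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{If the others keep their share, a deviator cannot gain}

\begin{abstract}
In an \emph{elastic restaking network}, validators pledge overlapping portions of their stake to several services.
The robustness of the network depends on the \emph{restaking degree}, the ratio of pledges to stake.
Bar-Zur and Eyal proposed paying only validators whose degree is at most a target~$\target$.
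They proved that if every reward pool is positive and holds at most a~$1/\target$ fraction of all rewards, then allocating in proportion to the pools, at degree~$\target$, is a Nash equilibrium.

Their proof solves the optimization problem of a deviating validator.
We look at the other validators instead.
Because a square is non-negative, each of them keeps at least its equilibrium reward, and so the deviator cannot gain.
The whole proof has one displayed line and uses no derivatives, concavity, or induction.

With allocations truncated at the full stake, the argument covers all positive reward pools and every positive target up to the number of services.
It shows that no coalition can raise its total reward and that, with two or more validators, the pure equilibrium is unique.
We also replace the two reductions by which Bar-Zur and Eyal prove that detecting a profitable attack is NP-complete with a single short one.
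\end{abstract}

\maketitle

\section{Introduction}
\label{section:introduction}

Decentralized \emph{services} deter misconduct by holding collateral, or \emph{stake}, from the \emph{validators} that run them.
A \emph{restaking network}~\cite{eigenlayer} lets one deposit back several services.
This saves capital, but it also ties the services together: stake that is lost to one of them is lost to all.

Bar-Zur and Eyal~\cite{barzur2025} introduced \emph{elastic} networks, in which a validator chooses how much of its stake backs each service.
Its \emph{restaking degree} is the sum of these allocations divided by its stake.
In the networks they examine, a high degree helps against a subsidized attack and a low degree helps against faulty services.
A designer therefore wants validators to settle on a chosen degree~$\target$.

Their main theorem~\cite[Theorem~2]{barzur2025} provides the incentive.\footnote{Their only other result stated as a theorem is a sufficient condition for security whose proof they adapt from~\cite{eigenlayer}. We do not revisit it, or their analysis of symmetric networks.}
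Each service splits a positive reward pool in proportion to the allocations it receives, and validators above degree~$\target$ go unpaid.
If no pool holds more than a~$1/\target$ fraction of all rewards, it is a Nash equilibrium for everyone to restake at degree~$\target$, in proportion to the pools.

The original proof computes a best response.
It obtains a maximizer by compactness, shows that the degree constraint binds, eliminates a variable, establishes concavity, and solves the first-order equations.
Work on contests~(\S\ref{section:related}) offers other routes: equating marginal gains in a concave problem, or treating the prizes one at a time.
These routes also analyze the deviator's optimization problem.

After recalling the model~(\S\ref{section:model}), we prove the theorem, under its original assumptions, without that analysis~(\S\ref{section:nash}).
In suitable units, a validator that follows the prescribed strategy earns its equilibrium reward times~$\sum_s R(s)^2/W(s)$.
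Here the pools~$R(s)$ sum to~$1$, and the total allocations~$W(s)$ sum to at most~$1$ as long as nobody exceeds the target.
Since~$R^2/W \geq 2R-W$, the factor is at least~$1$.
A deviator could gain only at the expense of the others, and they lose nothing.

The same inequality yields more~(\S\ref{section:arbitrary}).
For arbitrary positive pools and a positive target no larger than the number of services, it suffices to truncate the proportional allocations at the full stake.
No coalition can raise its total reward by leaving this profile, and if there are at least two validators it is the only pure equilibrium.

We then turn to the hardness result of~\cite{barzur2025}, that detecting a profitable attack is NP-complete~(\S\ref{section:security}).
It is proved there by two reductions from Subset Sum, one for attacks that use whole allocations and one for attacks that may use fractions.
One reduction from Clique handles both, using only polynomially bounded numbers.

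To summarize~(\S\ref{section:conclusion}), this paper gives:
\begin{enumerate}
    \item a proof of the equilibrium theorem from a single elementary inequality;
    \item an extension to all positive pools, for positive targets up to the number of services, with uniqueness among pure equilibria for two or more validators; and
    \item one reduction showing that detecting a profitable attack of either kind is strongly NP-complete.
\end{enumerate}

\section{Related Work}
\label{section:related}

\paragraph{Restaking Networks}
EigenLayer~\cite{eigenlayer} modeled profitable attacks on shared stake.
Durvasula and Roughgarden~\cite{durvasula2024} studied cascades of such attacks, and related checking security to checking expansion in bipartite graphs.
The elastic model, the reward scheme, Theorem~\ref{theorem:nash}, and the NP-completeness of both attack problems are due to Bar-Zur and Eyal~\cite{barzur2025}.
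Our reduction keeps a device from their second one: a service shared by all validators, alongside services with threshold~$1$.
We combine it with the standard description of a~$k$-clique as~$\binom{k}{2}$ edges on at most~$k$ vertices.

Zhang, Cho, and Marmolejo-Coss\'io~\cite{zhang2026} study risk-sensitive allocators with caps on each allocation and on their sum.
Assuming positive background stake at every position, they prove uniqueness of equilibrium through strong monotonicity.
Our game has neither risk terms nor background stake, and its equilibrium is explicit.

\paragraph{Lottery Blotto Games}
Apart from the cap on each allocation and the option of exceeding the target, the game we study is a lottery Blotto game.
Friedman~\cite{friedman1958} found its proportional equilibrium for two players, and Duffy and Matros~\cite{duffy2015} extended the result to many.
Anbarci, Cingiz, and Ismail~\cite{anbarci2023} treat a sequential version in two ways, by equating derivatives and by factoring the gain from a one-shot deviation.
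Equating derivatives, together with concavity, is the shortest earlier route to Theorem~\ref{theorem:nash} that we know.
It needs the marginal rewards, their monotonicity, and the sufficiency of first-order conditions under a budget constraint.
Our proof needs none of the three.

The closest work is that of Nowik and Nowik~\cite{nowik2015}.
In a sequential game with fees, they show that the equilibrium strategy \emph{guarantees} the equilibrium payoff.
They derive this from a best-response theorem, which they prove by induction on the number of stages.
We reverse the order: the guarantee takes one line, and the best-response property follows by subtraction.
Our passage from the guarantee to uniqueness is the usual constant-sum argument, which they also use.

\paragraph{Guaranteed Shares}
Strategies that protect a player's share also appear in competitive portfolio selection~\cite{bell1988}, evolutionary finance~\cite{evstigneev2002}, and trading-post markets~\cite{branzei2022}.
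The inequality we use is classical as well, since summing~$x^2/y \geq 2x-y$ is a textbook proof of the Cauchy--Schwarz inequality in Engel form.
Our contribution is to apply it to the validators that do not deviate.

\section{Restaking Networks and Their Games}
\label{section:model}

All definitions in this section are from~\cite{barzur2025}.
We describe the participants~(\S\ref{section:model:stake}), their rewards~(\S\ref{section:model:game}), and the attacks available to them~(\S\ref{section:model:attacks}).

\subsection{Validators, Services, and Allocations}
\label{section:model:stake}

Let~$V$ and~$S$ be finite non-empty sets of validators and services.
Validator~$v$ holds stake~$\sigma(v)>0$ and allocates~$w(v,s) \in [0,\sigma(v)]$ to service~$s$.
The network is \emph{atomic} if~$w(v,s) \in \{0,\sigma(v)\}$ for all~$v$ and~$s$.
We write
\begin{equation}
    W(s) = \sum_{v \in V} w(v,s) , \qquad
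    \deg(v) = \frac{\sum_{s \in S} w(v,s)}{\sigma(v)}
\end{equation}
for the total allocation to~$s$ and the \emph{restaking degree} of~$v$.

\subsection{The Network Formation Game}
\label{section:model:game}

Fix the stakes, a target~$\target>0$, and a reward pool~$R(s)>0$ for each service.
Validators choose their allocations simultaneously, and~$v$ receives
\begin{equation}
    \label{equation:utility}
    u_v(w) = \begin{cases}
        \sum_{s \in S} \frac{w(v,s)}{W(s)} R(s) & \text{if } \deg(v) \leq \target ; \\
        0 & \text{otherwise} .
    \end{cases}
\end{equation}
A service with~$W(s)=0$ pays nothing.
In every profile, the utilities sum to at most~$\sum_s R(s)$.

\subsection{Profitable Attacks}
\label{section:model:attacks}

Each service also has a threshold~$\theta(s) \in [0,1]$ and a prize~$\pi(s)>0$.
An \emph{(allocation-divisible) attack} is a choice of~$\alpha(v,s) \in [0,w(v,s)]$ for all~$v$ and~$s$.
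It is \emph{allocation-indivisible} if each~$\alpha(v,s)$ is~$0$ or~$w(v,s)$.
Its attacked services, cost, and prize are
\begin{align}
    \label{equation:attacked}
    S_\alpha &= \Bigl\{ s \in S \Bigm| \sum_{v \in V} \alpha(v,s) \geq \theta(s) W(s) \Bigr\} , \\
    \label{equation:cost}
    C(\alpha) &= \sum_{v \in V} \min \Bigl( \sigma(v), \sum_{s \in S_\alpha} \alpha(v,s) \Bigr) , \\
    \Pi(\alpha) &= \sum_{s \in S_\alpha} \pi(s) .
\end{align}
We call the term of~$v$ in Eq.~\ref{equation:cost} its \emph{loss}.

\begin{definition}[Profitable Attack]
    We call~$\alpha$ \emph{profitable} when~$S_\alpha \neq \emptyset$ and~$C(\alpha) \leq \Pi(\alpha)$.
\end{definition}

\section{Incentive Analysis}
\label{section:incentives}

We prove the equilibrium theorem in full~(\S\ref{section:nash}) and then remove its bound on the pools~(\S\ref{section:arbitrary}).

\subsection{Nash Equilibrium}
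\label{section:nash}

\begin{theorem}[Bar-Zur and Eyal]
    \label{theorem:nash}
    Suppose that every service~$s$ satisfies~$R(s)>0$ and~$\target R(s) \leq \sum_{s' \in S} R(s')$.
    Then
    \begin{equation}
        \label{equation:proportional}
        w^\ast(v,s) = \target \sigma(v) \cdot \frac{R(s)}{\sum_{s' \in S} R(s')}
    \end{equation}
    defines a Nash equilibrium in which every validator has restaking degree~$\target$.
\end{theorem}
\begin{proof}
    The assumption gives~$w^\ast(v,s) \leq \sigma(v)$, and summing Eq.~\ref{equation:proportional} over~$s$ gives degree~$\target$.
    Choose the units of reward and of stake so that the pools~$R(s)$ sum to~$1$ and the budgets~$b(v) = \target \sigma(v)$ sum to~$1$.
    Then~$w^\ast(v,s) = b(v) R(s)$ and~$u_v(w^\ast) = b(v)$.

    Let~$v$ alone deviate, producing a profile~$w$.
    If its allocations sum to more than~$b(v)$, it earns~$0$.
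    Otherwise~$\sum_s W(s) \leq 1$, and each~$v' \neq v$ has
    \begin{equation}
        \label{equation:key}
        \frac{u_{v'}(w)}{b(v')}
        \underset{\eqref{equation:utility}}{=} \sum_{s \in S} \frac{R(s)^2}{W(s)}
        \geq \sum_{s \in S} \bigl( 2R(s) - W(s) \bigr)
        \geq 1 ,
    \end{equation}
    because~$W(s) \geq w^\ast(v',s) > 0$ and~$(R(s)-W(s))^2 \geq 0$.
    The utilities sum to at most~$1$, so~$u_v(w) \leq 1 - \sum_{v' \neq v} b(v') = b(v)$.
\end{proof}

\subsection{Arbitrary Reward Pools}
\label{section:arbitrary}

If one pool is too large, Eq.~\ref{equation:proportional} asks validators to allocate more than their stake to it.
We therefore truncate.
For~$0 < \target \leq |S|$, choose~$\lambda>0$ so that
\begin{equation}
    \label{equation:truncated}
    p(s) = \min \bigl( 1, \lambda R(s) \bigr)
    \quad \text{satisfies} \quad
    \sum_{s \in S} p(s) = \target .
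\end{equation}
This is possible because the sum is continuous in~$\lambda$, vanishes at~$0$, and equals~$|S|$ for large~$\lambda$.

\begin{theorem}
    \label{theorem:general}
    Suppose that all pools are positive and~$0 < \target \leq |S|$.
    The profile~$w^\circ(v,s) = p(s) \sigma(v)$ gives every validator degree~$\target$, and no coalition can increase the sum of its members' utilities by deviating from it.
    In particular,~$w^\circ$ is a Nash equilibrium.
    If~$|V| \geq 2$, there is no other pure Nash equilibrium.
\end{theorem}

The proof, in Appendix~\ref{appendix:incentives}, repeats Eq.~\ref{equation:key} and examines its equality case.
Under the assumptions of Theorem~\ref{theorem:nash} we can take~$\lambda = \target / \sum_s R(s)$, which gives~$w^\circ = w^\ast$.
The additional conclusions thus hold for the original equilibrium as well.

\section{Security Analysis}
\label{section:security}

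We now consider the complexity of detecting attacks in a network whose parameters are rationals written in binary.
The next statement contains Propositions~4 and~5 of~\cite{barzur2025}.

\begin{proposition}
    \label{proposition:hardness}
    It is strongly NP-complete to decide whether a network admits a profitable allocation-divisible attack, and likewise a profitable allocation-indivisible attack.
    This holds even for atomic networks with equal stakes.
\end{proposition}

In the reduction, the vertices of a graph become validators and its edges become services with small prizes.
One further service costs~$k$ full stakes to attack, and its prize falls short of that cost by~$\binom{k}{2}$ edge prizes.
All edge prizes together are worth less than one stake, so only a~$k$-clique can make up the difference.
Appendix~\ref{appendix:security} gives the proof.

\section{Conclusion}
\label{section:conclusion}

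The equilibrium theorem of Bar-Zur and Eyal holds because the prescribed strategy protects a validator's share of the rewards whenever the others respect the target.
These shares exhaust the pools, which leaves no room for a profitable deviation.
For positive pools and~$0 < \target \leq |S|$, the same reasoning handles truncated allocations and coalitions, and gives uniqueness of the pure equilibrium when~$|V| \geq 2$.

The argument relies on all validators valuing the same pools and paying nothing to allocate.
It would be interesting to know whether a similar guarantee survives operating costs or slashing risk.

\begin{thebibliography}{11}

\bibitem{anbarci2023}
Nejat Anbarci, Kutay Cingiz, and Mehmet S. Ismail. 2023.
Proportional resource allocation in dynamic $n$-player Blotto games.
\emph{Mathematical Social Sciences} 125, 94--100. arXiv:2010.05087.

\bibitem{barzur2025}
Roi Bar-Zur and Ittay Eyal. 2025.
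Elastic Restaking Networks.
In \emph{Proceedings of ACM CCS 2025}. arXiv:2503.00170.

\bibitem{bell1988}
Robert Bell and Thomas M. Cover. 1988.
Game-theoretic optimal portfolios.
\emph{Management Science} 34(6), 724--733.

\bibitem{branzei2022}
Simina Br\^anzei, Vasilis Gkatzelis, and Ruta Mehta. 2022.
Nash social welfare approximation for strategic agents.
\emph{Operations Research} 70(1), 402--415.

\bibitem{duffy2015}
John Duffy and Alexander Matros. 2015.
Stochastic asymmetric Blotto games: Some new results.
\emph{Economics Letters} 134, 4--8.

\bibitem{durvasula2024}
Naveen Durvasula and Tim Roughgarden. 2024.
Robust Restaking Networks. arXiv:2407.21785.

\bibitem{eigenlayer}
EigenLayer Team. 2023.
EigenLayer: The Restaking Collective. Whitepaper.

\bibitem{evstigneev2002}
Igor V. Evstigneev, Thorsten Hens, and Klaus Reiner Schenk-Hopp\'e. 2002.
Market selection of financial trading strategies: Global stability.
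\emph{Mathematical Finance} 12(4), 329--339.

\bibitem{friedman1958}
Lawrence Friedman. 1958.
Game-theory models in the allocation of advertising expenditures.
\emph{Operations Research} 6(5), 699--709.

\bibitem{nowik2015}
Irit Nowik and Tahl Nowik. 2015.
Blotto Games with Costly Winnings. arXiv:1510.05841.

\bibitem{zhang2026}
Zhejun Zhang, Justin Cho, and Francisco Marmolejo-Coss\'io. 2026.
Collateral Architecture and Correlated Slashing in Liquid Restaking. arXiv:2611.31700.

\end{thebibliography}

\appendix

\section{Proofs Deferred from Section~\ref{section:incentives}}
\label{appendix:incentives}

\begin{restatedTheorem}[Theorem~\ref{theorem:general} restated]
    Suppose that all pools are positive and~$0 < \target \leq |S|$.
    The profile~$w^\circ(v,s) = p(s) \sigma(v)$ gives every validator degree~$\target$, and no coalition can increase the sum of its members' utilities by deviating from it.
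    In particular,~$w^\circ$ is a Nash equilibrium.
    If~$|V| \geq 2$, there is no other pure Nash equilibrium.
\end{restatedTheorem}
\begin{proof}
    By Eq.~\ref{equation:truncated}, the profile is feasible and every degree is~$\target$.
    Choose units so that~$\sum_v \sigma(v) = \sum_s R(s) = 1$, rescaling~$\lambda$ to keep~$p$ unchanged.
    Then~$u_v(w^\circ) = \sigma(v)$.
    Call a profile \emph{compliant} if every degree is at most~$\target$.
    Such a profile has~$W(s) \leq 1$ for all~$s$ and~$\sum_s W(s) \leq \target$.

    \step{Guarantee}
    Let~$w$ be a compliant profile in which~$v$ plays as in~$w^\circ$, so that every~$W(s)$ is positive.
    For each service,
    \begin{equation}
        \label{equation:cap}
        \frac{R(s)}{p(s)} \bigl( p(s) - W(s) \bigr) \geq \frac{p(s) - W(s)}{\lambda} .
    \end{equation}
    Indeed, the two sides agree if~$p(s) = \lambda R(s)$, and otherwise~$p(s) = 1 \geq W(s)$ and~$R(s) > 1/\lambda$.
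    Using~$(p(s)-W(s))^2 \geq 0$, we obtain
    \begin{multline}
        \label{equation:guarantee}
        \frac{u_v(w)}{\sigma(v)}
        \underset{\eqref{equation:utility}}{=} \sum_{s \in S} R(s) \frac{p(s)}{W(s)}
        \geq \sum_{s \in S} R(s) \Bigl( 1 + \frac{p(s)-W(s)}{p(s)} \Bigr) \\
        \underset{\eqref{equation:cap}}{\geq} 1 + \frac{\target - \sum_{s \in S} W(s)}{\lambda}
        \geq 1 .
    \end{multline}
    The first inequality is strict unless~$W = p$.

    \step{Coalitions}
    Let a coalition~$K$ deviate from~$w^\circ$.
    Replace the allocations of each member whose degree exceeds~$\target$ with zeros.
    Those members still earn~$0$, and no other utility falls, so we may assume the profile is compliant.
    By Eq.~\ref{equation:guarantee}, each~$v \notin K$ earns at least~$\sigma(v)$.
    This leaves the coalition at most~$\sum_{v \in K} \sigma(v)$, its total under~$w^\circ$.

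    \step{Uniqueness}
    Let~$w$ be a pure Nash equilibrium.
    Playing as in~$w^\circ$ earns a positive reward against any opponents, so every utility in~$w$ is positive and~$w$ is compliant.
    Let~$w^v$ be the compliant profile obtained when~$v$ alone switches to its strategy in~$w^\circ$.
    Then
    \begin{equation}
        u_v(w) \geq u_v(w^v) \underset{\eqref{equation:guarantee}}{\geq} \sigma(v) .
    \end{equation}
    The left-hand sides sum to at most~$1$ and the right-hand sides sum to~$1$, so equality holds for every~$v$.
    Hence the total allocations in each~$w^v$ equal~$p$, as they do in~$w^\circ$.

    Fix~$s$ and put~$\delta(v) = w(v,s) - w^\circ(v,s)$.
    We have shown that~$\sum_{v' \neq v} \delta(v') = 0$ for every~$v$.
    So each~$\delta(v)$ equals~$\Delta = \sum_{v' \in V} \delta(v')$, and~$(|V|-1)\Delta = 0$.
    For~$|V| \geq 2$ this gives~$w = w^\circ$.
\end{proof}

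\section{Proofs Deferred from Section~\ref{section:security}}
\label{appendix:security}

\begin{restatedProposition}[Proposition~\ref{proposition:hardness} restated]
    It is strongly NP-complete to decide whether a network admits a profitable allocation-divisible attack, and likewise a profitable allocation-indivisible attack.
    This holds even for atomic networks with equal stakes.
\end{restatedProposition}
\begin{proof}
    We reduce from Karp's NP-complete Clique problem: given a simple graph~$(V,E)$ and an integer~$2 \leq k \leq |V|$, decide whether some~$k$ vertices are pairwise adjacent.

    Make each vertex a validator with stake~$M = |V|^2 > |E|$.
    Make each edge a service with threshold~$1$ and prize~$1$, to which its two endpoints allocate~$M$ and all others allocate~$0$.
    Add a service~$h$ with threshold~$k/|V|$ and prize~$kM - \binom{k}{2} > 0$, to which everyone allocates~$M$.
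    By Eq.~\ref{equation:attacked}, attacking~$h$ takes~$kM$ stake.
    The network is atomic, and all numerators and denominators are at most~$|V|^3$.
    The two directions below prove hardness for both kinds of attack.

    \step{First direction}
    Let the vertices of a~$k$-clique attack with all their allocations.
    This attack is allocation-indivisible and costs~$kM$.
    It wins~$h$ and~$\binom{k}{2}$ edges, for a prize of~$kM$, so it is profitable.

    \step{Second direction}
    Let~$\alpha$ be any profitable attack, let~$F$ be the set of attacked edges, and let~$T$ be the set of their endpoints.
    Edges have threshold~$1$, so each vertex of~$T$ loses~$M$.
    The service~$h$ must be attacked, since otherwise~$F \neq \emptyset$ and~$C(\alpha) \geq M > |F| = \Pi(\alpha)$.
    Each~$v$ then loses at least~$\alpha(v,h)$, so~$C(\alpha) \geq kM$.
    Therefore,
    \begin{multline}
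        M \max(|T|,k) \leq C(\alpha) \leq \Pi(\alpha) \\
        = kM - \binom{k}{2} + |F| < (k+1)M .
    \end{multline}
    Thus~$|T| \leq k$ and~$|F| \geq \binom{k}{2}$, so~$T$ is a~$k$-clique.

    \step{Membership in NP}
    An allocation-indivisible attack is specified by one bit for each pair~$(v,s)$.
    An allocation-divisible attack may have arbitrary real entries, so we need a short certificate for it.

    Given a profitable~$\alpha$, let~$U$ be the set of validators that lose their whole stake.
    Define a new attack that uses nothing outside~$S_\alpha$.
    On each~$s \in S_\alpha$, the members of~$U$ use their full allocations.
    The other validators cover exactly the remaining shortfall, if any, by drawing on their allocations greedily in a fixed order.

    The same services are attacked, and the members of~$U$ lose no more than before.
    The others together lose at most the sum of the shortfalls.
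    Under~$\alpha$ they lost at least this sum, because they covered every shortfall and their losses were not capped.
    The new attack is therefore profitable.
    It can be computed and checked in polynomial time from the certificate~$(U,S_\alpha)$.
\end{proof}

\end{document}
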